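# The exact step-size region of a proximal viscosity algorithm for split feasibility in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 47J26, 65K05; Secondary 47H09, 90C25.

Keywords and phrases: Split feasibility problem, Convex minimization problem, Viscosity approximation, Sharp step size, Set-valued operators.

**Abstract** Let $K$ and $Q$ be closed convex sets in real Hilbert spaces, $A$ a bounded linear operator with $\rho=\|A\|^2>0$, and $f:K\to K$ a contraction. Let $F$ be a proper, lower semicontinuous convex function on $K$ having a minimizer in $A^{-1}(Q)$. For $0<\gamma\rho<2$, Sow proved that
$$
\begin{cases}
y_n=\theta_nx_n+(1-\theta_n)P_K\big(I-\gamma A^*(I-P_Q)A\big)J_\lambda^Fx_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n
\end{cases}\tag{0.1}
$$
converges strongly to such a minimizer, under standard conditions on the weights. We show that, for $\theta_n\equiv\theta\in(0,1)$, this conclusion holds for all data and all such $\{\alpha_n\}$ if and only if $\gamma\rho\le4$ and $(1-\theta)\gamma\rho<2$. For the particular weights proposed by Sow, the exact range is $\gamma\rho\le4$. For bounded $K$, $\theta>1/2$ and $\alpha_n=1/(n+2)$, the worst-case error of the best of $N$ iterates has order $N^{-1/2}$ when $2\le\gamma\rho<4$, and order $N^{-1/4}$ when $\gamma\rho=4$. The convergence results follow from a sharp theorem for a gradient step placed between an averaged mapping and a set-valued strongly quasi-nonexpansive mapping.

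## 1 Introduction

Let $H$ and $H_2$ be real Hilbert spaces, let $K\subset H$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H\to H_2$ be a nonzero bounded linear operator. Put $\rho=\|A\|^2$. The split feasibility problem of Censor and Elfving [6] asks for $x\in K$ with $Ax\in Q$. Byrne's CQ algorithm [3] iterates the mapping $P_K(I-\gamma A^*(I-P_Q)A)$, with $0<\gamma\rho<2$.

Suppose that the point must also minimize a proper, lower semicontinuous convex function $F:K\to(-\infty,+\infty]$. The solution set is then
$$
\Omega=\{x\in\operatorname{argmin}_KF:\ Ax\in Q\}.
$$
For $\lambda>0$, write $J_\lambda^Fx=\operatorname{argmin}_{u\in K}[F(u)+\frac1{2\lambda}\|x-u\|^2]$. Sow [13] studied Moudafi's viscosity method [12] for compositions $T\circ J_\lambda^F$ in which $T$ is set-valued and quasi-nonexpansive. The weights $\alpha_n,\theta_n\in(0,1)$ are subject to
$$
\text{(C1)}\quad \alpha_n\to0,\quad\sum_n\alpha_n=\infty;\qquad\qquad
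\text{(C2)}\quad\liminf_{n\to\infty}\theta_n(1-\theta_n)>0.
$$
The application given there is the following.

**Theorem 1.1** (Sow [13, Theorem 4.3]). *Let $\Omega\ne\emptyset$, let $f:K\to K$ be a contraction, and assume (C1) and (C2). If $0<\gamma\rho<2$, then for every $x_0\in K$ the sequence (0.1) converges strongly to a point of $\Omega$.*

Up to a shift of the index, the weights suggested in [13, Remark 4.4] are
$$
\alpha_n=\frac1{n+2},\qquad\theta_n=\frac12+\frac1{2(n+2)}.\tag{1.1}
$$
Condition (C2) damps every step, so longer steps should be possible. We consider two questions.

**Q1:** What is the largest range of $\gamma$ in Theorem 1.1?

**Q2:** How does the algorithm behave at the end of that range?

The best earlier answer to Q1 that we know comes from the composition rules of Bartz, Dao and Phan [1, Theorem 2.7]; see also Giselsson and Moursi [7]. For $\theta_n\equiv\theta$, these rules show that the mapping $x_n\mapsto y_n$ is averaged when
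$$
\gamma\rho<\frac{2+4\theta}{1+\theta}.\tag{1.2}
$$
This bound is $8/3$ at $\theta=1/2$ and is always less than $3$. Corresponding rules for relaxed firmly quasi-nonexpansive mappings are due to Cegielski [4]; see also [5]. When $F=0$, the classical descent lemma shows that $d(Ay_n,Q)\le d(Ax_n,Q)$ whenever $(1-\theta)\gamma\rho\le2$. That argument is unavailable for general $F$, since the resolvent can increase $d(A\,\cdot,Q)$.

We prove that the exact region for constant $\theta$ is
$$
\gamma\rho\le4,\qquad(1-\theta)\gamma\rho<2.
$$
Equality is allowed in the second condition if $\alpha_{n+1}/\alpha_n\to1$. The weights (1.1) tend to the value $\theta=1/2$ at which the two bounds meet, and for them the exact range is $\gamma\rho\le4$. For Q2, we give matching upper and lower error bounds, uniform in $2\le\gamma\rho\le4$, when $K$ is bounded, $\theta>1/2$ and $\alpha_n=1/(n+2)$.

Our proof uses an energy that combines the distance to a solution, the displacement of the resolvent and a function value. Using convexity inequalities between successive iterates in this way is a familiar idea in the control-theoretic analysis of gradient methods [10]. The selection of indices in the convergence proof is a variant of Maingé's technique [11].

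## 2 Preliminaries

**Definition 2.1.** Let $k,l>0$. A mapping $U:K\to H$ belongs to $\mathcal A_k$ if
$$
\|Ux-Ux'\|^2+\tfrac1k\|(x-Ux)-(x'-Ux')\|^2\le\|x-x'\|^2\qquad(x,x'\in K).\tag{2.1}
$$
A mapping $W:H\to2^K$ with nonempty values belongs to $\mathcal S_l$ if
$$
\|u-p\|^2+\tfrac1l\|z-u\|^2\le\|z-p\|^2\qquad(z\in H,\ u\in Wz,\ p\in Fix(W))\tag{2.2}
$$
and $I-W$ is demiclosed at zero. The latter means that $z_n\rightharpoonup z$ and $d(z_n,Wz_n)\to0$ imply $z\in Wz$.

Thus $\mathcal A_k$ consists of the $k/(k+1)$-averaged mappings. For integer $k$ it contains every product of $k$ firmly nonexpansive mappings. We have $J_\lambda^F\in\mathcal A_1$ and $P_K\in\mathcal S_1$.

For $U\in\mathcal A_k$, the set $Fix(U)$ is closed and convex and $I-U$ is demiclosed at zero [2, Chapter 4]. For $W\in\mathcal S_l$, inequality (2.2) gives $Wp=\{p\}$ on $Fix(W)$. Hence $Fix(W)$ is the fixed point set of a quasi-nonexpansive selection of $W$, and is also closed and convex.

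We shall use the following identity. If $p'=\theta p+t\tilde p$, where $\theta+t=1$ and $t>0$, then
$$
t\|\tilde p\|^2=\|p'\|^2-\theta\|p\|^2+\frac\theta t\|p'-p\|^2.\tag{2.3}
$$

**Lemma 2.2.** *Let $G:H\to\mathbb R$ be convex with a $(2/\tau)$-Lipschitz gradient, and suppose that $G(0)=\min G=0$. Put $c(z)=z-\frac\tau2\nabla G(z)$. Then, for all $z,z'\in H$,*
$$
G(z')\le G(z)+\langle\nabla G(z),z'-z\rangle+\tfrac1\tau\|z'-z\|^2-\tfrac1\tau\|c(z')-c(z)\|^2,\tag{2.4}
$$
$$
0\le G(c(z))\le\langle\nabla G(z),c(z)\rangle.\tag{2.5}
$$

*Proof.* Inequality (2.4) is a rearrangement of the standard inequality [2, Theorem 18.15]
$$
G(z)\ge G(z')+\langle\nabla G(z'),z-z'\rangle+\tfrac\tau4\|\nabla G(z)-\nabla G(z')\|^2.
$$
Applied to the pair $(0,z)$, this inequality gives $G(z)\le\langle\nabla G(z),z\rangle-\frac\tau4\|\nabla G(z)\|^2$. By (2.4), $G(c(z))\le G(z)-\frac\tau4\|\nabla G(z)\|^2$. Together these give (2.5). □

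**Lemma 2.3** (Kirszbraun [9]). *Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

## 3 Main Result

Throughout this section, $U\in\mathcal A_k$, $W\in\mathcal S_l$ and $m=k+l$. The function $g:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $f:K\to K$ is a contraction with constant $\beta<1$. We assume that
$$
\Omega:=Fix(U)\cap Fix(W)\cap\operatorname{argmin}_Hg\ne\emptyset.
$$

**Algorithm 3.1.** Step 0. Choose $\gamma>0$, $x_0\in K$ and sequences $\{\alpha_n\},\{\theta_n\}\subset(0,1)$.

Step 1. For $n\ge0$, compute
$$
\begin{cases}
z_n=Ux_n,\qquad u_n\in W\big(z_n-\gamma\nabla g(z_n)\big),\\
y_n=\theta_nx_n+(1-\theta_n)u_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.
\end{cases}\tag{3.1}
$$

**Theorem 3.2.** *Assume (C1), (C2) and*
$$
(m-1)\gamma L\le2m.\tag{3.2}
$$
*Assume also one of the following:*

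*(a) $\limsup_n(1-\theta_n)\gamma L<2$;*

*(b) $(1-\theta_n)\gamma L\le2$ for all large $n$, and $\alpha_{n+1}/\alpha_n\to1$.*

*Then every sequence generated by Algorithm 3.1 converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

We first establish the energy inequality. Move a point of $\Omega$ to the origin, and put
$$
G=\gamma(g-\min g),\qquad\tau=\frac2{\gamma L},\qquad\kappa=1-\tau,\qquad t_n=1-\theta_n.
$$
Condition (3.2) reads $\kappa\le1/m$, and $t_n\gamma L\le2$ reads $\kappa\le\theta_n$. Define
$$
a_n=x_n-z_n,\qquad b_n=\nabla G(z_n),\qquad c_n=z_n-\tfrac\tau2b_n,\qquad\delta_n=\alpha_n(f(x_n)-y_n),
$$
$$
w_n=u_n+\frac{\delta_n}{t_n},\qquad v_n=\frac{z_n-z_{n+1}}{t_n},\qquad
\xi_n=\frac{a_{n+1}-\theta_na_n}{kt_n},\qquad\eta_n=\frac{z_n-b_n-w_n}l.
$$
Then
$$
x_{n+1}=\theta_nx_n+t_nw_n,\quad a_{n+1}=\theta_na_n+t_nk\xi_n,\quad z_{n+1}=\theta_nz_n+t_n(z_n-v_n).\tag{3.3}
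$$
It follows that $z_n-v_n=w_n-k\xi_n$, that is,
$$
v_n=b_n+k\xi_n+l\eta_n.\tag{3.4}
$$
By (2.1) and (2.2), the numbers
$$
\sigma_n=\|x_n\|^2-\|z_n\|^2-\tfrac1k\|a_n\|^2,\qquad
\omega_n=\|z_n-b_n\|^2-\|u_n\|^2-\tfrac1l\|z_n-b_n-u_n\|^2
$$
are nonnegative. The energy is
$$
V_n=\|x_n\|^2-\tfrac1k\|a_n\|^2+2\kappa G(z_n)=\|z_n\|^2+\sigma_n+2\kappa G(z_n),
$$
and its decrease is measured by
$$
\begin{aligned}
D_n={}&\Big(\frac1m-\kappa\Big)\|k\xi_n+l\eta_n\|^2+\frac{1+\kappa}{1-\kappa}(\theta_n-\kappa)\|v_n\|^2+\frac{kl}m\|\xi_n-\eta_n\|^2\\
&+\sigma_n+\omega_n+2\langle b_n,c_n\rangle+\frac{2\kappa}{\tau t_n}\|c_{n+1}-c_n\|^2.
\end{aligned}
$$
The two step-size conditions are the sign conditions on the first two coefficients.

**Lemma 3.3.** *Suppose that $0\le\kappa\le\min\{1/m,\theta_n\}$. Then every term of $D_n$ is nonnegative, $\|z_n\|^2\le V_n\le(1+2\kappa/\tau)\|x_n\|^2$, and*
$$
V_{n+1}\le V_n-t_nD_n+2\langle\delta_n,w_n-\eta_n\rangle.\tag{3.5}
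$$
*If $\|x_n\|,\|x_{n+1}\|,\|f(x_n)\|\le M$, then the last term of (3.5) is at most $C\alpha_nM^2$, and*
$$
\|\xi_n\|^2+\|\eta_n\|^2\le C\big(M\sqrt{D_n}+\alpha_nM^2\big).\tag{3.6}
$$
*Here $C$ depends only on $k$, $l$, an upper bound for $\gamma L$ and a positive lower bound for $t_n$.*

*Proof.* The first two assertions follow from (2.5) and $G(z)\le\|z\|^2/\tau$. We now omit the index $n$ and write a prime for the index $n+1$.

Apply (2.3) to the three relations (3.3), and use (2.1) for the pair $x,x'$. This gives
$$
t\big(\|w\|^2-\|w-k\xi\|^2-k\|\xi\|^2\big)\ge\sigma'-\theta\sigma.\tag{3.7}
$$
Since $\|z'\|^2=\theta\|z\|^2+t\|w-k\xi\|^2-\theta t\|v\|^2$, we obtain
$$
\|z'\|^2+\sigma'\le\theta(\|z\|^2+\sigma)+t\big(\|w\|^2-k\|\xi\|^2-\theta\|v\|^2\big).\tag{3.8}
$$
Put $\hat\omega=\|z-b\|^2-\|w\|^2-l\|\eta\|^2$. Substituting $u=w-\delta/t$ in $\omega$ gives
$$
\hat\omega=\omega-\frac2t\langle\delta,w-\eta\rangle+\Big(1+\frac1l\Big)\frac{\|\delta\|^2}{t^2}.\tag{3.9}
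$$
The definitions of $\hat\omega$ and $c$, and inequality (2.4), yield
$$
\|w\|^2=\|z\|^2+\kappa\|b\|^2-2\langle b,c\rangle-l\|\eta\|^2-\hat\omega,
$$
$$
G(z')-G(z)\le-t\langle b,v\rangle+\frac{t^2}\tau\|v\|^2-\frac1\tau\|c'-c\|^2.
$$
Combining these with (3.8), we find
$$
\begin{aligned}
\frac{V'-V}t\le{}&\kappa\|v-b\|^2-k\|\xi\|^2-l\|\eta\|^2-\Big(\theta+\kappa-\frac{2\kappa t}\tau\Big)\|v\|^2\\
&-\sigma-\hat\omega-2\langle b,c\rangle-\frac{2\kappa}{\tau t}\|c'-c\|^2.
\end{aligned}
$$
Now (3.5) follows from (3.4), (3.9) and the identities
$$
k\|\xi\|^2+l\|\eta\|^2=\frac1m\|k\xi+l\eta\|^2+\frac{kl}m\|\xi-\eta\|^2,\qquad
\theta+\kappa-\frac{2\kappa t}\tau=\frac{1+\kappa}{1-\kappa}(\theta-\kappa).
$$

For (3.6), use (3.7) with $\sigma'\ge0$, and substitute $z-b=w+l\eta$ in the definition of $\hat\omega$. We get
$$
(k+1)\|\xi\|^2\le2\langle w,\xi\rangle+\frac{\theta\sigma}{kt},\qquad
(l-1)\|\eta\|^2=\frac{\hat\omega}l-2\langle w,\eta\rangle.
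$$
Adding these gives
$$
k\|\xi\|^2+l\|\eta\|^2\le\langle\xi-\eta,\,2w-\xi-\eta\rangle+\frac{\theta\sigma}{kt}+\frac{\hat\omega}l.
$$
Under the stated bounds, all the vectors above have norm at most $CM$, and $\|\delta\|\le C\alpha M$. This bounds the last term of (3.5). Moreover, $\|\xi-\eta\|\le C\sqrt D$, $\sigma+\omega\le D\le CM\sqrt D$, and $\hat\omega\le\omega+C\alpha M^2$. Hence (3.6) holds. □

*Proof of Theorem 3.2.* The point $x^*$ exists and is unique because $P_\Omega f$ is a contraction. Take $x^*=0$, so that
$$
\langle f(0),p\rangle\le0\qquad(p\in\Omega).\tag{3.10}
$$
If $\gamma L\le2$, increase $L$ until $0<\kappa<\min\{1/m,\liminf\theta_n\}$; then (3.2) and (a) hold. After discarding finitely many terms, we may therefore assume in all cases that $0<\kappa\le\min\{1/m,\theta_n\}$ and $t_n\ge t_*>0$ for every $n$.

We have $\|u_n\|\le\|z_n-b_n\|\le(1+\gamma L)\sqrt{V_n}$ and $\|f(x)\|\le\max\{\|x\|,\|f(0)\|/(1-\beta)\}$. By induction,
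$$
\|x_n\|\le\max\Big\{\|x_0\|,\ \frac{\|f(0)\|}{1-\beta},\ (1+\gamma L)\max_{i\le n}\sqrt{V_i}\Big\}.\tag{3.11}
$$
If $V_n\to0$, then $\{x_n\}$ is bounded and $\|x_{n+1}\|\le(1-t_*)\|x_n\|+o(1)$, so $x_n\to0$. Suppose, for a contradiction, that $\Lambda:=\limsup V_n>0$. We choose indices $n_j\to\infty$ and numbers $M_j>0$ as follows.

**Case 1.** $\Lambda=\infty$. Choose $n_j$ with $V_{n_j+2}=\max_{i\le n_j+2}V_i\to\infty$, and put $M_j^2=V_{n_j+2}$.

**Case 2.** $\Lambda<\infty$. Put $M_j^2=\Lambda$, and choose $n_j\ge j$ with
$$
V_{n_j+2}\ge\Lambda-\frac1j,\qquad V_{n_j+2}\ge V_{n_j}-\frac{\alpha_{n_j}+\alpha_{n_j+1}}j.
$$
Such an index exists. Otherwise, for every $n\ge j$, the inequality $V_{n+2}\ge\Lambda-1/j$ would imply $V_n>V_{n+2}+(\alpha_n+\alpha_{n+1})/j$. Descending in steps of two from arbitrarily large $n$, we would get $\max\{V_j,V_{j+1}\}\ge\frac1j\sum_{i=j+1}^{n+1}\alpha_i$, contrary to (C1).

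From now on, write $n=n_j$ and $M=M_j$, and let $j\to\infty$. In both cases, (3.11) shows that $x_i$ and $f(x_i)$ are $O(M)$, uniformly for $i\le n+2$. Also $V_{n+2}=(1+o(1))M^2$, and $V_{n+i}\le(1+o(1))M^2$ for each fixed integer $i\le1$. Finally,
$$
V_{n+2}-V_n\ge-(\alpha_n+\alpha_{n+1})\,o(M^2).\tag{3.12}
$$

We first show that the iterates near index $n$ are almost periodic with period two. Summing (3.5) from $n+i$ to $n+1$ gives
$$
D_{n+i}=o(M^2)\quad\text{for each fixed }i\le1.
$$
It also gives $V_n=(1+o(1))M^2$, so that
$$
\liminf_{j\to\infty}\|x_n\|/M>0.\tag{3.13}
$$
By (3.6), $\xi_{n+i}$ and $\eta_{n+i}$ are $o(M)$. Iterating the middle relation of (3.3), we obtain $\|a_n\|\le C(1-t_*)^rM+o(M)$ for every fixed $r$, with $C$ independent of $r$. Hence $a_n$, $a_{n+1}$ and $a_{n+2}$ are $o(M)$.

Let $i\in\{n,n+1\}$. By (3.4), $v_i=b_i+o(M)$. The second term of $D_i$ shows that $(\tau-t_i)v_i=(\theta_i-\kappa)v_i=o(M)$. Therefore
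$$
x_i-x_{i+1}=t_iv_i+o(M)=\tau b_i+o(M),\qquad c_i=\tfrac12(x_i+x_{i+1})+o(M).
$$
The last term of $D_n$ gives $c_{n+1}-c_n=o(M)$, and so $x_{n+2}=x_n+o(M)$. Put
$$
q=\tfrac12(x_n+x_{n+1}),\qquad s=\tfrac12(x_n-x_{n+1}),\qquad\mu=\frac2\tau-1>1.
$$
Since $w_i=z_i-b_i-l\eta_i$, we have
$$
w_n=q-\mu s+o(M),\qquad w_{n+1}=q+\mu s+o(M).\tag{3.14}
$$

Next we estimate two consecutive steps. Define
$$
B=\langle f(x_n)-x_{n+1},\,q-\mu s\rangle,\qquad B'=\langle f(x_{n+1})-x_n,\,q+\mu s\rangle.
$$
Because $y_n=x_{n+1}+o(M)$ and $y_{n+1}=x_n+o(M)$, two applications of (3.5) give
$$
V_{n+2}-V_n\le(\alpha_n+\alpha_{n+1})\big(B+B'+o(M^2)\big)+(\alpha_n-\alpha_{n+1})(B-B').
$$
The last product is $(\alpha_n+\alpha_{n+1})\,o(M^2)$. Under (b), this follows from $\alpha_{n+1}/\alpha_n\to1$. Under (a), the numbers $\theta_n-\kappa$ are eventually bounded away from zero, so $v_n=o(M)$, $s=o(M)$ and $B-B'=o(M^2)$. Thus (3.12) implies $B+B'\ge-o(M^2)$.

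On the other hand, $\|x_n\|\|x_{n+1}\|\le\|q\|^2+\|s\|^2$, and hence
$$
\begin{aligned}
B+B'={}&\langle f(x_n)-f(0),x_{n+1}\rangle+\langle f(x_{n+1})-f(0),x_n\rangle\\
&-(\mu-1)\langle f(x_n)-f(x_{n+1}),s\rangle+2\langle f(0),q\rangle-2\|q\|^2-2\mu\|s\|^2\\
\le{}&2\langle f(0),q\rangle-2(1-\beta)\big(\|q\|^2+\mu\|s\|^2\big).
\end{aligned}
$$
Since $x_n=q+s$, we conclude that
$$
(1-\beta)\|x_n\|^2\le2\langle f(0),q\rangle+o(M^2).\tag{3.15}
$$
In Case 1 the right side is $o(M^2)$, which contradicts (3.13).

In Case 2, pass to a subsequence along which $x_n$ and $x_{n+1}$ converge weakly, and let $\bar q$ be the weak limit of $q$. Since $a_n,a_{n+1}\to0$, the point $\bar q$ is the midpoint of two points of $Fix(U)$. For $i=n,n+1$ we have $z_i-b_i-u_i=l\eta_i+\delta_i/t_i\to0$. By demiclosedness and (3.14), $\bar q$ is also the midpoint of two points of $Fix(W)$. Finally, $c_n\rightharpoonup\bar q$ and $G(c_n)\le D_n/2\to0$ by (2.5), so $G(\bar q)=0$. Hence $\bar q\in\Omega$. Now (3.10) and (3.15) give $x_n\to0$ along the subsequence, again contradicting (3.13). □

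Neither step-size bound can be raised, and the additional condition on $\{\alpha_n\}$ in (b) cannot be omitted.

**Theorem 3.4.** *Let $k,l>0$ and $L=1$. In each of the following situations there are data, in dimension at most two and with $\Omega=\{0\}$, for which Algorithm 3.1 does not converge to $0$:*

*(i) $(m-1)\gamma>2m$, with any weights satisfying (C1) and (C2);*

*(ii) $\theta_n\equiv\theta$ and $(1-\theta)\gamma>2$, with any $\{\alpha_n\}$ satisfying (C1);*

*(iii) $\theta_n\equiv\theta$ and $(1-\theta)\gamma=2$, with $\alpha_{2j}=(j+2)^{-1}$ and $\alpha_{2j+1}=(j+2)^{-2}$.*

*Proof.* (i) Let $K=H=\mathbb C$, regarded as a real plane, and let $g(x)=\frac12(\operatorname{Im}x)^2$. For $\varepsilon,r>0$ put
$$
\zeta_r=\frac{1+\mathrm i\varepsilon(1-r)}{1+\mathrm i\varepsilon(1+r)},\qquad\text{so that}\qquad|\zeta_r|^2+\tfrac1r|1-\zeta_r|^2=1.
$$
Then $Ux=\zeta_kx$ belongs to $\mathcal A_k$ and $Wx=\zeta_lx$ belongs to $\mathcal S_l$. With $\zeta=\zeta_k\zeta_l$, the real linear mapping $T=W(I-\gamma\nabla g)U$ has trace $(2-\gamma)\operatorname{Re}\zeta$ and determinant $(1-\gamma)|\zeta|^2$. Therefore
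$$
\det(I-T)=\frac\gamma2(1-|\zeta|^2)-\frac{\gamma-2}2|1-\zeta|^2=2m\big(2m-(m-1)\gamma\big)\varepsilon^2+o(\varepsilon^2).
$$
This is negative for small $\varepsilon$, so $T$ has a real eigenvalue $\chi>1$. Take $f=0$ and a corresponding eigenvector $x_0$. Then $x_{n+1}=(1-\alpha_n)(1+t_n(\chi-1))x_n$, and $\|x_n\|\to\infty$.

(ii) Let $K=H=\mathbb R$, $U=W=I$, $g(x)=x^2/2$, $f=0$ and $x_0=1$. Then $|x_{n+1}|/|x_n|\to(1-\theta)\gamma-1>1$.

(iii) Use the same data with $f\equiv1$, so that $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. If $x_n\to0$, then $x_{2j+2}-x_{2j}=-(1+o(1))/(j+2)$. This forces $x_{2j}\to-\infty$, a contradiction. □

Part (iii) reflects the known fact that (C1) alone does not ensure convergence of Halpern's iteration; see Suzuki [14].

## 4 Application

We return to (0.1). Replacing $(A,Q,\gamma)$ by $(A/\sqrt\rho,Q/\sqrt\rho,\gamma\rho)$ leaves the iteration unchanged, so we assume that $\|A\|=1$. Call the parameters $\gamma,\{\alpha_n\},\{\theta_n\}$ *admissible* if (0.1) converges strongly to a point of $\Omega$ for every problem with $\Omega\ne\emptyset$, every $\lambda>0$, every contraction $f:K\to K$ and every $x_0\in K$.

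**Theorem 4.1.** *Let $\gamma>0$ and $\theta\in(0,1)$.*

*(i) For $\theta_n\equiv\theta$, the parameters are admissible for every $\{\alpha_n\}$ satisfying (C1) if and only if $\gamma\le4$ and $(1-\theta)\gamma<2$.*

*(ii) For $\theta_n\equiv\theta$ and any given $\{\alpha_n\}$ satisfying (C1) and $\alpha_{n+1}/\alpha_n\to1$, they are admissible if and only if $\gamma\le4$ and $(1-\theta)\gamma\le2$.*

*(iii) For the weights (1.1), they are admissible if and only if $\gamma\le4$.*

*(iv) For each $\gamma>4$ there are a planar problem, with $K$ compact and $\Omega=\{0\}$, and a point $x_0\in K$ such that (0.1) with $f=0$ converges to a point outside $\Omega$ for all weights satisfying (C1) and (C2).*

*Proof.* Take $U=J_\lambda^F$, $W=P_K$ and $g(x)=\frac12d(Ax,Q)^2$. Then $\nabla g=A^*(I-P_Q)A$, $L=1$ and $m=2$, so all the sufficiency statements follow from Theorem 3.2. The examples in Theorem 3.4(ii) and (iii) are instances of (0.1), with $F=0$, $A=I$ and $Q=\{0\}$. It remains to prove (iv).

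Let $0<\varphi\le\pi/6$, $h=\sin^2\varphi$ and $e_\pm=(\cos\varphi,\pm\sin\varphi)$. Let $K$ be the sector of the unit disc of angle $2\varphi$ between $e_-$ and $e_+$. Let $F$ equal $0$ on the segment $[0,e_-]$ and $+\infty$ elsewhere. Take $A=I$ and $Q=\mathbb R\times\{0\}$. Then $\Omega=\{0\}$.

For $0\le r\le1$ we have $J_\lambda^F(re_+)=r\cos2\varphi\;e_-$. The gradient step sends this point to
$$
r\cos2\varphi\,\big(\cos\varphi,(\gamma-1)\sin\varphi\big).
$$
For every $\gamma\ge2$, this point lies on or above the ray through $e_+$. Its projection onto $K$ is
$$
\min\{1,\chi r\}\,e_+,\qquad\chi=(1-2h)\big(1+(\gamma-2)h\big)=1+(\gamma-4)h-2(\gamma-2)h^2.\tag{4.1}
$$
If $\gamma>4$, choose $\varphi$ so small that $\chi>1$. For $f=0$ and $x_0=r_0e_+$ with $0<r_0\le1$, we get $x_n=r_ne_+$, where
$$
r_{n+1}=(1-\alpha_n)\big(\theta_nr_n+t_n\min\{1,\chi r_n\}\big)\in(0,1].
$$
The right side is increasing in $r_n$. Given $\bar r\in(0,1)$, there is therefore $\varepsilon>0$ such that $r_{n+1}\ge(1+\varepsilon)\min\{r_n,\bar r\}$ for all large $n$. Hence $\liminf r_n\ge\bar r$, and $x_n\to e_+\notin\Omega$. □

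We now answer Q2. The error
$$
\operatorname{err}(x)=\|x-J_\lambda^Fx\|+d(Ax,Q)\qquad(x\in K)
$$
vanishes exactly on $\Omega$. Fix $\theta_n\equiv\theta$ and $\alpha_n=1/(n+2)$. Let $E_N(\gamma)$ be the supremum of $\min_{0\le n\le N}\operatorname{err}(x_n)$ over all problems with $\|A\|=1$, $\operatorname{diam}K\le1$ and $\Omega\ne\emptyset$, and over all $\lambda$, $f$ and $x_0$.

**Theorem 4.2.** *For each $\theta\in(1/2,1)$ there is a constant $C_\theta$ such that, for all $2\le\gamma\le4$ and $N\ge1$,*
$$
\frac14\Big(\sqrt N+(4-\gamma)N\Big)^{-1/2}\le E_N(\gamma)\le C_\theta\Big(\sqrt N+(4-\gamma)N\Big)^{-1/2}.
$$
*The lower bound already holds in the plane.*

*Proof.* Put $\Phi=\sqrt N+(4-\gamma)N$, so that $1\le\Phi\le3N$.

For the lower bound, use the sector above with $h=1/(4\Phi)$ and $f\equiv x_0=e_+$. Its diameter is $1$. By (4.1),
$$
0\le1-\chi\le(4-\gamma)h+4h^2\le\frac1{2N}.
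$$
We have $x_n=r_ne_+$ with $r_0=1$ and $r_{n+1}\ge\chi r_n$. Thus $r_n\ge1/2$ for $n\le N$, and $\operatorname{err}(x_n)\ge r_n\sqrt h\ge\frac14\Phi^{-1/2}$.

For the upper bound, apply Lemma 3.3 with $k=l=M=1$ and $\kappa=1-2/\gamma\in[0,1/2]$. Below, $C$ depends only on $\theta$, and sums run over $N/2\le n\le N$. Since $\sum\alpha_n\le1$, inequality (3.5) gives $\sum D_n\le C$.

Put $\Sigma=\sum(\|\xi_n\|^2+\|\eta_n\|^2)$. By (3.6) and the Cauchy–Schwarz inequality, $\Sigma\le C\sqrt N$. Since $\frac12-\kappa=(4-\gamma)/(2\gamma)$, the first and third terms of $D_n$ give $(4-\gamma)\Sigma\le C$. Consequently $1+\Sigma\le CN/\Phi$.

By (3.3), $\|a_{n+1}\|^2\le\theta\|a_n\|^2+(1-\theta)\|\xi_n\|^2$, so $\sum\|a_n\|^2\le C+\Sigma$. By convexity, (3.4) and $\theta-\kappa\ge\theta-\frac12>0$,
$$
\frac\gamma2d(Az_n,Q)^2\le\langle b_n,z_n\rangle=\langle b_n,c_n\rangle+\frac\tau2\|v_n-\xi_n-\eta_n\|^2\le C\big(D_n+\|\xi_n\|^2+\|\eta_n\|^2\big).
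$$
As $\operatorname{err}(x_n)\le2\|a_n\|+d(Az_n,Q)$, we obtain $\sum\operatorname{err}(x_n)^2\le CN/\Phi$. The sum has at least $N/2$ terms, which proves the claim. □

We close with two examples concerning the hypotheses of Theorem 3.2. The outer mapping $W$ there only has to satisfy an inequality relative to its fixed points. The first example shows that the same weakening of the inner mapping allows divergence at every step size above the earlier bound (1.2).

**Example 4.3.** *Let $\theta_n\equiv\theta\in(0,1)$ and $\gamma>(2+4\theta)/(1+\theta)$. There are a closed convex cone $K\subset\mathbb R^2$ and a continuous $U:K\to K$ with*
$$
Fix(U)=\{0\},\qquad\|Ux\|^2+\|x-Ux\|^2\le\|x\|^2,
$$
*for which the following holds. With $U$ in place of $J_\lambda^F$, $A=I$, $Q=\mathbb R\times\{0\}$, $f=0$ and a suitable $x_0$, the sequence (0.1) is unbounded for every $\{\alpha_n\}$ satisfying (C1).*

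*Proof.* For small $\varepsilon>0$, put $p(s)=(1,\varepsilon s)$, $K=\{rp(s):r\ge0,\ |s|\le1\}$ and
$$
\chi(s)=(1-\varepsilon^3)\frac{(1+\varepsilon^2s)\big(1+(\gamma-1)\varepsilon^2\big)}{(1+\varepsilon^2)^2}=1+(s+\gamma-3)\varepsilon^2+O(\varepsilon^3).
$$
By the intermediate value theorem, some $s_0\in(0,1)$ satisfies
$$
2\theta s_0=(1-\theta)(1-s_0)\chi(s_0).\tag{4.2}
$$
As $\varepsilon\to0$, we have $s_0\to(1-\theta)/(1+\theta)>3-\gamma$. We may thus fix $\varepsilon$ with $\chi_0:=\chi(s_0)>1$.

For $x=rp(s)\in K$, let $s'$ be the point of $[-1,1]$ nearest to $s/s_0$, and set $Ux=(1-\varepsilon^3)P_{\mathbb Rp(s')}x$. This defines a continuous self-mapping of $K$. It has the two stated properties because $Ux$ is an orthogonal projection of $x$ multiplied by a number in $(0,1)$.

Since $\gamma>2$, direct computation gives $P_K(I-\gamma(I-P_Q))Up(\pm s_0)=\chi_0\,p(\mp1)$. By (4.2),
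$$
\theta p(\pm s_0)+(1-\theta)\chi_0\,p(\mp1)=\big(\theta+(1-\theta)\chi_0\big)p(\mp s_0).
$$
All the mappings are positively homogeneous. For $x_0=p(s_0)$ we therefore have $\|x_{n+1}\|/\|x_n\|\to\theta+(1-\theta)\chi_0>1$. □

The second example keeps both $J_\lambda^F$ and $P_K$, and shows that the gradient cannot be replaced by an arbitrary cocoercive operator. As in [8], we prescribe an orbit and then interpolate an operator.

**Example 4.4.** *Let $\theta_n\equiv1/2$. There is $\gamma_0<4$ such that, for each $\gamma\in(\gamma_0,4]$, there are a closed convex cone $K\subset\mathbb R^5$, a convex indicator function $F$ minimized at $0$, and a firmly nonexpansive $R:\mathbb R^5\to\mathbb R^5$ with $R0=0$, for which the following holds. With $R$ in place of $P_Q$, $A=I$, $f=0$ and a suitable $x_0\in K$, the sequence (0.1) is unbounded for every $\{\alpha_n\}$ satisfying (C1).*

*Proof.* Index the standard basis $e_i$ modulo $5$, and let $Se_i=e_{i+1}$. For $0<\varepsilon<1/5$ and $\chi\ge1$, define the commuting circulant matrices
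$$
X=I-5\varepsilon S^2,\quad Y=(2\chi S-I)X,\quad Z=Y-31\varepsilon(Y^*)^{-1}S^{-1},\quad T=I-\frac2\gamma(I-Z).
$$
By their Neumann series, $X^{-1}$ and $(2\chi S-I)^{-1}$ have nonnegative entries. Hence $K=Y\mathbb R^5_+$ contains both $\mathbb R^5_+$ and $X\mathbb R^5_+$. Let $F$ be the indicator function of $\mathbb R^5_+$. For $r\ge0$,
$$
J_\lambda^F(rXe_i)=re_i,\qquad P_K(rZe_i)=rYe_i.\tag{4.3}
$$
The second identity holds because $\langle(Z-Y)e_i,Ye_j\rangle=-31\varepsilon\langle e_{i-1},e_j\rangle$ is nonpositive and vanishes for $j=i$.

First take $\chi=1$ and $\gamma=4$. From $31(2I-S)^{-1}=16I+8S+4S^2+2S^3+S^4$ we obtain
$$
T=S-\frac\varepsilon2\big(16I+8S-S^2+12S^3+S^4\big)+O(\varepsilon^2),
$$
$$
I-T^*T=\frac\varepsilon2\big(16I+15(S+S^{-1})+13(S^2+S^{-2})\big)+O(\varepsilon^2).
$$
Fix $\varepsilon$ so small that the common diagonal entry of $I-T^*T$ exceeds the absolute value of each off-diagonal entry. By continuity, this remains true for some $\chi>1$ and all $\gamma$ sufficiently close to $4$.

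For these parameters, $\|T(re_i-r'e_j)\|\le\|re_i-r'e_j\|$ for all $i,j$ and all $r,r'\ge0$. By Lemma 2.3, the restriction of $T$ to the five rays $\mathbb R_+e_i$ has a nonexpansive extension $\widetilde T$. The mapping $R=(I+\widetilde T)/2$ is firmly nonexpansive, fixes $0$, and satisfies $(I-\gamma(I-R))(re_i)=rZe_i$.

If $x_n=rXe_i$, then (4.3) gives $y_n=\frac r2(X+Y)e_i=\chi rXe_{i+1}$. For $x_0=Xe_0$ we conclude that
$$
\|x_n\|=\|x_0\|\,\chi^n\prod_{i<n}(1-\alpha_i)\to\infty.\qquad\square
$$
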